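\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{Community Detection down to the Kesten--Stigum Threshold in Sparse Block Models with Arbitrarily Many Node Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node attributes can help to find communities even when they are independent of them, because they change what each edge says. Li (2016) predicted a Kesten--Stigum threshold for this situation. At bounded degree, the algorithms known to reach such thresholds need few attribute categories or a signal of low rank. We remove this restriction: every node may have its own category and every pair its own block matrix. We assume known parameters, a bounded number of communities with priors bounded below, bounded expected degrees that are balanced across communities, and edge probabilities below a small constant. If the Kesten--Stigum operator is unstable on a positive fraction of the nodes, one convex program estimates the edge probabilities better than the attributes alone, even after a small linear number of adversarial edge changes. If the number of unstable modes is bounded, it also recovers the communities better than chance. For two equally likely communities and vanishing edge probabilities, the instability condition is necessary for any estimator. The proof replaces the trace method by a dimension-free inequality that holds for every random graph with independent edges.
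\end{abstract}

\section{Introduction}

A social network usually comes with a profile of each member. Age, location and occupation affect who meets whom, and they also affect how much a tie reveals about the communities of its endpoints. Li~\cite{Li} added this effect to the stochastic block model (SBM). All attributes of a node are merged into one of $R$ categories, and each pair of categories has its own block matrix. From a branching process calculation, Li predicted that communities are detectable when a certain matrix has an eigenvalue above one. This is a form of the Kesten--Stigum (KS) threshold of Decelle et al.~\cite{DKMZ}.

The number of categories grows exponentially with the number of attributes, so with a few dozen attributes almost every node has a category of its own. The rigorous theory does not cover this case. Massouli\'e~\cite{Mas}, Mossel et al.~\cite{MNS2}, Bordenave et al.~\cite{BLM} and Abbe and Sandon~\cite{AS} reached the KS threshold without attributes. Ding et al.~\cite{DDNS} and Mohanty et al.~\cite{MRW} did so under adversarial edge changes. Liu et al.~\cite{LMR} treated a fixed number of observed types, and the stability operator that we use reduces to theirs in that case. Stephan and Massouli\'e~\cite{SM} allowed inhomogeneous probabilities with scalar weights and a signal of low rank. Two approaches apply to more general structures. The method of Gu\'edon and Vershynin~\cite{GV} loses a constant factor. Bandeira et al.~\cite{BCSH} obtain the sharp threshold for binary labels on regular graphs with a spectral gap, but the observed degree must grow at least polylogarithmically.

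The sharp results at bounded degree rest on counting long walks in a graph that has very few short cycles. With many attributes the graph may be geometric, clustered or expanding, and it may be each of these at a different scale. Only neighborhoods of bounded radius can be relied on to be trees.

In this paper we reach the KS threshold using only such neighborhoods. The parameters are assumed known, the degrees bounded and balanced, and the individual edge probabilities small. Nothing is assumed about the number of categories, the rank or the geometry, and the block matrices need not commute. Theorem~\ref{main} gives a polynomial-time algorithm that predicts edges better than the attributes do, and that recovers labels with an accuracy governed by the number of unstable modes. Theorem~\ref{converse} gives the matching impossibility result for two equally likely communities. We claim no converse for more communities, where exponential-time methods can go below the KS threshold even without attributes~\cite{AS}.

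The algorithm is a penalized log-determinant relaxation, of the kind introduced by Wainwright and Jordan~\cite{WJ}. Our analysis uses the Bethe Hessian~\cite{WF,SKZ} and a test vector built from the KS martingale, as in~\cite{BLM,MRW,DM}. Feasible points of semidefinite programs were constructed locally by Fan and Montanari~\cite{FM}. The main new ingredient is Lemma~\ref{key}, which bounds the optimum for any random graph with independent edges by adding one edge at a time.

\section{Model}

The attributes are observed, so we condition on them. Since we allow $R=n$, we index the parameters by nodes. Node $i\in[n]$ draws its community $k_i\in[K]$ independently from a prior $q_i$, with $q_i(a)\ge q_0>0$. Uniform priors describe attributes that are uncorrelated with the communities. Given the communities, each pair $ij$ is an edge of $G$ independently with probability $P_{ij}(k_i,k_j)=P_{ji}(k_j,k_i)$. We abbreviate this random number to $P_{ij}$. There are no loops.

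As in~\cite{Li}, we assume that degrees reveal nothing about communities:
\begin{equation}\label{balance}
\sum_b q_j(b)P_{ij}(a,b)=p_{ij}\qquad\text{for all }i,j,a .
\end{equation}
Thus $p_{ij}=p_{ji}$ is the edge probability given the attributes alone. We assume $\sum_j p_{ij}\le d$ for every $i$, and put $p_*=\max p_{ij}$.

Let $\nu=K-1$. Choose vectors $s_i(a)\in\R^\nu$ such that $x_i=s_i(k_i)$ has mean $0$ and covariance $I$. Then $|x_i|^2\le1/q_0$, and \eqref{balance} says that
\[
P_{ij}=p_{ij}\,(1+x_i^\top T_{ij}x_j),\qquad T_{ji}=T_{ij}^\top ,
\]
for $\nu\times\nu$ matrices $T_{ij}$, taken to be zero when $p_{ij}=0$. Given that $ij$ is an edge, the two labels still have marginals $q_i,q_j$, and $\E[x_j\mid x_i]=T_{ji}x_i$. Hence $\|T_{ij}\|_\op\le1$. Also $P_{ij}\le p_{ij}/q_0$, and a given self-avoiding path is present with probability $\prod_e p_e$.

The attributes may split the network into many pieces whose labels cannot be aligned with each other. We therefore consider two tasks. The first is to estimate the edge probabilities, with error
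\[
\Err(\hat P)=\frac1n\sum_{i<j:\ p_{ij}>0}\frac{(\hat P_{ij}-P_{ij})^2}{p_{ij}} .
\]
The benchmark is $\Err(p)$, the error of the best estimate that ignores $G$. The second task is to find a vector correlated with $x=(x_i)$. For uniform priors we also use the overlap of a labelling: the fraction of correct labels, maximized over permutations of $[K]$, minus $1/K$. The overlap is never negative.

Matrix inner products and unmarked matrix norms are Frobenius. Constants $c,C$ depend only on $K,q_0,d$, on the margin $\varepsilon$ below, and on constants already chosen. We write $o(1)$ for a quantity that tends to zero with $p_*$, uniformly over all models and nodes, and $o(n)$ for $n\cdot o(1)$.

\section{Detectability threshold in SBM with many node attributes}

We first describe the neighborhood of a node by a multi-type branching process $\cT_i$. The root has type $i$ and a label drawn from $q_i$. A vertex of type $w$ and label $a$ has a Poisson number of children of type $j$ and label $b$, with mean $q_j(b)P_{wj}(a,b)$. Let $B_\ell(i)$ be the ball of radius $\ell$ around $i$ in $G$.

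\begin{lemma}\label{local}
Fix $\ell$ and $i\ne j$. With probability $1-o(1)$, the labelled balls $B_\ell(i),B_\ell(j)$ are disjoint and can be coupled to the first $\ell$ generations of independent trees $\cT_i,\cT_j$. Given $ij\in G$, the same holds in $G-ij$, except that the root labels have joint law $q_i(a)q_j(b)P_{ij}(a,b)/p_{ij}$. In both cases every moment of the ball sizes is bounded.
\end{lemma}

\begin{proof}
Given the labels, each degree is a sum of independent indicators with mean at most $d/q_0$. This bounds the moments. Explore the balls, revealing a label only when its node is reached. While at most $t$ nodes have been reached, the other labels are conditionally independent, with laws within a factor $1+O(tp_*)$ of their priors. The reached nodes contribute $O(tp_*)$ to the expected degree of the current node $w$. Poisson approximation for the others costs $O(\sum_jp_{wj}^2)=O(p_*)$. The total error is $O(t^2p_*)$, and we take $t=p_*^{-1/3}$.
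\end{proof}

Suppose that the beliefs of children of type $j$ receive small independent perturbations with covariance $Z_j$. To first order, the belief of a parent of type $i$ then has covariance
\[
\M(Z)_i=\sum_jp_{ij}\,T_{ij}Z_jT_{ji}.
\]
The KS operator $\M$ acts on arrays of $n$ real $\nu\times\nu$ matrices. It is self-adjoint and preserves the semidefinite order. Its norm is at most $d$, both for $(\sum_i\|Z_i\|^2)^{1/2}$ and for $\max_i\|Z_i\|$, and
\begin{equation}\label{hs}
\tr\M^2=\sum_{i,j}p_{ij}^2\|T_{ij}\|^4\le\nu^2d\,np_* .
\end{equation}
A large eigenvalue may be caused by a negligible set of nodes. To exclude this, define the \emph{excess} at level $\rho\ge1$ by
\[
\cE(\rho)=\frac1n\max_{0\preceq Z_i\preceq I}\bigl(\ip{Z}{\M Z}-\rho\|Z\|^2\bigr).
\]
Let $N(\rho)$ be the number of eigenvalues of $\M$ above $\rho$. The KS condition is that $\cE(1)$ is bounded away from zero.

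\begin{theorem}\label{main}
Fix $K,q_0,d$ and $\varepsilon>0$. There are constants $p_0,c,C>0$ and a randomized polynomial-time algorithm with the following property. Suppose that $p_*\le p_0$, $\rho\ge1$ and $\cE(\rho)\ge\varepsilon$. The algorithm receives the parameters, $\rho$, and any graph $G'$ that differs from $G$ in at most $cn$ edges. With probability at least $1-C/n$ over the labels and $G$, it returns:
\begin{enumerate}
\item[(a)] an estimate with $\Err(\hat P)\le\Err(p)-c$;
\item[(b)] a random $f\in(\R^\nu)^n$ with $\E|f|^2\le1$ and $\E\ip fx^2\ge cn/N(\rho)$;
\item[(c)] if the priors are uniform and $N(\rho)\le N_0$, a labelling whose expected overlap is at least a positive constant depending only on $K,d,\varepsilon,N_0$.
\end{enumerate}
The expectations are over the randomness of the algorithm.
\end{theorem}

The factor $1/N(\rho)$ cannot be improved in general. In a disjoint union of $N_0$ equal symmetric two-community models, the signs of the pieces are independent given $G$, so $\E\ip fx^2\le n/N_0$.

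\begin{theorem}\label{converse}
Consider a sequence of models with $K=2$, uniform priors, fixed $d$ and $p_*\to0$. If $\cE(1)\to0$, then every estimator satisfies $\liminf\E[\Err(\hat P)-\Err(p)]\ge0$, and the expected overlap of every labelling computed from $G$ tends to zero.
\end{theorem}

Every sequence has a subsequence on which $\cE(1)$ either tends to zero or is bounded below. So for two equally likely communities the theorems give the exact threshold for the first task, with no computational gap. The proof of Theorem~\ref{converse} follows Evans et al.~\cite{EKPS} and Mossel et al.~\cite{MNS1}.

\begin{proof}[Proof of Theorem~\ref{converse}]
Here $x_i=\pm1$ and $\M$ is the matrix $(p_{ij}T_{ij}^2)$. Let $z_i^t$ be the mean square of the posterior mean of the root of $\cT_i$, given the tree and the labels at depth $t$. It is nonincreasing in $t$.

Combine two conditionally independent symmetric observations of a sign, whose posterior means have magnitudes $a$ and $b$. The expected posterior variance is $(1-a^2)(1-b^2)/(1-a^2b^2)$, read as $0$ if $ab=1$. This is at least $(1-a^2)(1-b^2)$. Applying this to the children of the root and averaging over their Poisson numbers gives
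\[
1-z_i^{t+1}\ge\exp\bigl(-(\M z^t)_i\bigr).
\]
Fix $\ell$, choose $t<\ell$ with $\sum_i(z_i^t-z_i^{t+1})\le n/\ell$, and put $z=z^{t+1}$. Then $(\M z^t)_i\ge z_i+z_i^2/2$. Multiplying by $z_i$ and summing,
\begin{equation}\label{cubes}
\frac12\sum_i(z_i^\ell)^3\le\ip z{\M z^t}-\|z\|^2\le n\,\cE(1)+\frac{dn}\ell .
\end{equation}

Now reveal $G$ and all labels at distance at least $\ell$ from $i$. If $B_\ell(i)$ is a tree, the posterior of the remaining labels differs from the tree posterior only through absent edges. Their log-likelihood varies by at most
\[
C\sum_{w\in B_\ell(i)}\Bigl|\sum_jp_{wj}T_{wj}x_j\Bigr|+Cp_*|B_\ell(i)|^2 .
\]
Given that a path from $i$ to $w$ is present, the labels off the path are still independent fair signs. The inner sum then has second moment $O(p_*)$. Summing over paths shows that the display has expectation $o(1)$. By Lemma~\ref{local} and Jensen's inequality,
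\[
\gamma_{ij}:=\E\bigl[\E[x_ix_j\mid G]^2\bigr]\le z_i^\ell+o(1)\qquad(j\ne i).
\]
As $\ell$ is arbitrary, \eqref{cubes} gives $n^{-1}\sum_i\max_{j\ne i}\gamma_{ij}\to0$. The posterior mean minimizes the expected error and improves on $p$ by $n^{-1}\sum_{i<j}p_{ij}T_{ij}^2\gamma_{ij}\to0$. Finally, any $\hat x\in\{\pm1\}^n$ computed from $G$ has $n^{-2}\E\ip{\hat x}x^2\le n^{-1}+n^{-2}\sum_{i\ne j}\gamma_{ij}^{1/2}\to0$.
\end{proof}

\section{A convex substitute for belief propagation}

From now on we assume the hypotheses of Theorem~\ref{main}. They imply $\rho\le d$.

\subsection{Edge weights}

Different parts of the network may lie at very different distances from the threshold. We first damp the stronger parts. Put $\beta=\rho+\varepsilon/(2\nu)$. For a constant $\eta\in(0,1]$ to be chosen later, consider the equations
\begin{equation}\label{fixed}
Z_i=\eta I+W_iA_i,\qquad A_i=\M(Z)_i,\qquad W_i=(\beta I+A_i)^{-1}.
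\end{equation}
The matrices $Z_i,A_i,W_i$ commute. Define
\[
D_i=W_i^{1/2},\qquad \Gamma_{ij}=D_iT_{ij}D_j,\qquad \N(S)_i=\sum_jp_{ij}\Gamma_{ij}S_j\Gamma_{ji}.
\]

\begin{lemma}\label{weights}
Equations \eqref{fixed} have a solution with $\eta I\preceq Z_i\preceq2I$, to which iteration converges geometrically. For this solution:
\begin{enumerate}
\item[(i)] $W_i\M(Z)_iW_i\preceq Z_i/\beta$;
\item[(ii)] $\N$ has norm at most $1/\beta$ on arrays of symmetric matrices;
\item[(iii)] $\ip Z{\M Z}\ge c_0n$, where $c_0>0$ does not depend on $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t/(\beta+t)$ is operator monotone, concave and less than one. The iterates $Z^t$ started at $\eta I$ therefore increase and stay below $2I$. Moreover $Z^{t+1}\preceq(1+a)Z^t$ implies $Z^{t+2}\preceq(1+a/(1+\eta))Z^{t+1}$. This proves convergence. Part (i) follows from $W_iA_i\preceq Z_i$ and $W_i\preceq I/\beta$.

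The positive definite array $S^0=D^{-1}ZD^{-1}$ satisfies $\N(S^0)=WA\preceq S^0/\beta$. Every symmetric array $S$ lies between two multiples of $S^0$, so $\N^tS=O(\beta^{-t})$ as $t\to\infty$. Since $\N$ is self-adjoint, (ii) follows.

Let $Y$ attain the maximum in $\cE(\rho)$. Apply (ii) to $D^{-1}YD^{-1}$ and use $A_i\preceq2dI$:
\[
\rho\|Y\|^2+\varepsilon n\le\ip Y{\M Y}\le\frac1\beta\sum_i\tr\bigl[(Y_i(\beta I+A_i))^2\bigr]\le\beta\|Y\|^2+(2+2d)\sum_i\tr A_i .
\]
As $(\beta-\rho)\|Y\|^2\le\varepsilon n/2$, we get $\sum_i\tr A_i\ge cn$. Then $\ip ZA\ge\sum_i\tr(A_i^2)/(\beta+2d)\ge c_0n$ by Cauchy--Schwarz.
\end{proof}

The edge weights are $\Theta_{ij}=\tau\Gamma_{ij}$, for a constant $1<\tau\le(\beta/\rho)^{1/4}$ chosen in Lemma~\ref{unstable}. Note that $\|\Theta_{ij}\|_\op\le\tau/\beta$. The three numbers $\tau/\beta$, $\tau^2/\beta$ and $\tau\rho/\beta$ are all at most $1-c$.

\subsection{The program}

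Let $\X$ be the set of positive definite $\nu n\times\nu n$ matrices whose diagonal $\nu\times\nu$ blocks equal $I$. For a pair $e=ij$ with $i<j$, write $X_e$ for the block $X_{ij}$. For $\|Q\|_\op<1$ put
\[
\Sigma(Q)=\begin{pmatrix}I&Q\\Q^\top&I\end{pmatrix},\qquad\varphi(Q)=-\log\det\Sigma(Q).
\]
The function $\varphi$ is nonnegative and convex, with gradient $2(I-QQ^\top)^{-1}Q$. An edge is rewarded by the tangent plane of $\varphi$ at its weight:
\[
u_e(Q)=\varphi(\Theta_e)+2\ip{J_e}{Q-\Theta_e},\qquad J_e=(I-\Theta_e\Theta_e^\top)^{-1}\Theta_e .
\]
With $\kappa$ from Lemma~\ref{key} below, define
\begin{equation}\label{program}
\F_G(X)=\log\det X+\sum_{e\in G}u_e(X_e)-\sum_ep_e\Bigl(2\ip{\Theta_e}{X_e}+\frac\kappa{q_0}\|X_e\|^2\Bigr),
\end{equation}
where the last sum is over all pairs. The algorithm maximizes the concave function $\F_{G'}$ over $\X$ to additive error one. This takes polynomial time by the ellipsoid method, and weights of inverse polynomial precision suffice.

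\begin{lemma}\label{key}
For every $\nu$ and $\theta<1$ there is $\kappa>0$ with the following property. Let $\|\Theta_e\|_\op\le\theta$ for all $e$, and put $\psi_e(Q)=2\ip{\Theta_e}Q+\kappa\|Q\|^2$. Let $G$ have independent edges with arbitrary probabilities $P_e$, and let $B_0$ be any fixed symmetric matrix. Define
\begin{align*}
V_0&=\max_{X\in\X}\bigl[\log\det X+\ip{B_0}X\bigr],\\
V&=\max_{X\in\X}\Bigl[\log\det X+\ip{B_0}X+\sum_{e\in G}u_e(X_e)-\sum_eP_e\psi_e(X_e)\Bigr].
\end{align*}
Then $\E\exp(V-V_0)\le1$.
\end{lemma}

\begin{proof}
We first bound the gain from one edge. Let $\Phi$ be $\log\det$ plus a concave quadratic function. It has a unique maximizer $X$ in $\X$, because $\X$ is bounded and $\log\det$ is strictly concave and tends to $-\infty$ at its boundary. First-order optimality gives, for all $X'\in\X$,
\[
\Phi(X')\le\Phi(X)-\bigl[\tr(X^{-1}X')-\nu n-\log\det(X^{-1}X')\bigr].
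\]
The bracket is twice the relative entropy of the Gaussian law with covariance $X'$ with respect to the one with covariance $X$. It can only decrease when we keep just the coordinates of the two endpoints of $e$. It is therefore at least
\[
\varphi(X'_e)-\varphi(X_e)-\ip{\nabla\varphi(X_e)}{X_e'-X_e}.
\]
Let $\varphi^*$ be the Legendre transform of $\varphi$, so that $u_e(Q)=2\ip{J_e}Q-\varphi^*(2J_e)$. Maximizing over $X'_e$ yields
\begin{equation}\label{gain}
\max(\Phi+u_e)\le\max\Phi+h_e(X_e),
\end{equation}
where
\[
h_e(Q)=\varphi^*\bigl(2J_e+\nabla\varphi(Q)\bigr)-\varphi^*\bigl(\nabla\varphi(Q)\bigr)-\varphi^*(2J_e).
\]
The function $\varphi$ has positive definite Hessian and blows up at the boundary of its bounded domain, so $\varphi^*$ is smooth everywhere. We have $\nabla\varphi^*(2J_e)=\Theta_e$, $\nabla\varphi^*(0)=0$ and $\nabla\varphi(Q)=2Q+O(\|Q\|^3)$. Hence $h_e(0)=0$ and $\nabla h_e(0)=2\Theta_e$. Also $h_e\le\sup_{\|Q\|_\op<1}u_e(Q)\le C$, since $h_e$ is the maximum of $u_e$ minus a nonnegative term. Use Taylor's theorem for $\|Q\|\le1/2$ and this bound for $\|Q\|>1/2$. We obtain $\kappa=\kappa(\nu,\theta)$ such that
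\begin{equation}\label{hpsi}
\exp h_e(Q)\le1+\psi_e(Q)\qquad\text{whenever }\|Q\|_\op<1 .
\end{equation}

Now reveal the pairs one at a time. Let $\Phi$ be the objective containing the terms of the pairs revealed so far, and let $e$ be the next pair. First subtract $P_e\psi_e$, and let $X$ maximize the result. Then $X$ does not depend on whether $e\in G$, and
\[
\max(\Phi-P_e\psi_e)\le\max\Phi-P_e\psi_e(X_e).
\]
Next add $u_e$ with probability $P_e$. Apply \eqref{gain} to $\Phi-P_e\psi_e$ and use \eqref{hpsi}. In conditional expectation, the two steps multiply the exponential of the maximum by at most
\[
\exp\bigl(-P_e\psi_e(X_e)\bigr)\bigl(1+P_e\psi_e(X_e)\bigr)\le1 .\qedhere
\]
\end{proof}

We apply the lemma conditionally on the labels. Let $B$ be the symmetric matrix with blocks $B_{ij}=(P_{ij}-p_{ij})\Theta_{ij}$. Let $B_0$ depend only on the labels, and let $\gamma>0$. By Markov's inequality and $P_e\le p_e/q_0$, with probability at least $1-e^{-\gamma n}$,
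\begin{equation}\label{upper}
\F_G(X)\le V_0+\gamma n+\ip{B-B_0}X\qquad\text{for all }X\in\X .
\end{equation}
For $B_0=0$ we have $V_0=0$. So a point can have a value of order $n$ only if it is correlated with the communities. It remains to show that such a point exists.

\section{Phase transition in the convex program}

The Bethe Hessian of $G$ with weights $\Theta$ is the symmetric matrix $H$ defined by
\[
v^\top Hv=\sum_i|v_i|^2+\sum_{e=ij\in G}\binom{v_i}{v_j}^{\!\top}\bigl(\Sigma(\Theta_e)^{-1}-I\bigr)\binom{v_i}{v_j}.
\]
Block inversion gives
\begin{equation}\label{inverse}
\Sigma(\Theta_e)^{-1}-I=\begin{pmatrix}J_e\Theta_e^\top&-J_e\\-J_e^\top&\Theta_e^\top J_e\end{pmatrix}.
\end{equation}
On a finite tree, $H$ is the precision matrix of the Gaussian Markov field whose edge covariances are $\Sigma(\Theta_e)$. It is then positive definite, and $(H^{-1})_{ij}$ is the product of the weights along the path from $i$ to $j$.

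We will find a direction in which $H$ is negative, construct a point of value nearly zero that ignores the labels, and perturb that point in that direction.

\subsection{An unstable direction}

\begin{lemma}\label{unstable}
There are constants $\tau,\eta,\ell$ and $c_1>0$ such that, for small $p_*$, there are vectors $v_i\in\R^\nu$ with the following properties. Each $v_i$ is determined by the labelled ball $B_\ell(i)$, and
\[
|v_i|\le C|B_\ell(i)|,\qquad\E\,v^\top Hv\le-c_1n,\qquad\|\E\,v_iv_j^\top\|=o(1)\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
On the tree $\cT_i$ define
\[
\mu_i^0=Z_ix_i,\qquad\mu_i^{t+1}=\eta x_i+W_i\sum_{\text{children }j}T_{ij}\mu_j^t ,
\]
where a child is denoted by its type. By \eqref{fixed} and induction, $\E[\mu_i^t\mid x_i]=Z_ix_i$. The variance formula for Poisson sums shows that $S_i^t=\E\,\mu_i^t\mu_i^{t\top}$ satisfies
\[
S_i^{t+1}=Z_i^2+W_i\M(S^t)_iW_i .
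\]
Lemma~\ref{weights}(i) and $Z_i^2\preceq2Z_i$ give $S_i^t\preceq2\beta Z_i/(\beta-1)$. The differences $\mu^{t+1}-\mu^t$ have conditional mean zero, so their second moments obey the same recursion without the term $Z_i^2$. These moments are at most $2\beta^{-t}Z_i$. Thus $\phi_i^t=D_i^{-1}\mu_i^t$ converges in $L^2$, uniformly over models and nodes. The limit satisfies
\begin{equation}\label{harmonic}
\phi_i=\eta D_i^{-1}x_i+\sum_{\text{children }j}\Gamma_{ij}\phi_j,\qquad\E|\phi_i|^2\le C,
\end{equation}
with $C$ independent of $\eta$.

For a pair $e=ij$ with $p_e>0$, take the two trees that describe $G-e$ given $e\in G$ in Lemma~\ref{local}. Let $z_e=(a,b)$ be the values of $\phi$ at their roots. Joining the roots changes these values to
\[
w_e=(a+\Gamma_{ij}b,\ b+\Gamma_{ji}a)=\Sigma(\Gamma_e)z_e .
\]
Define
\[
\cQ(\tau)=\sum_i\E|\phi_i|^2+\sum_ep_e\,\E\,w_e^\top\bigl(\Sigma(\tau\Gamma_e)^{-1}-I\bigr)w_e .
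\]
At $\tau=1$ the second sum equals $-\sum_{i,j}p_{ij}\E(a+\Gamma_{ij}b)^\top\Gamma_{ij}b$. By the Mecke formula for the Poisson process of children and by \eqref{harmonic}, this is $-\sum_i\E\,\phi_i^\top(\phi_i-\eta D_i^{-1}x_i)$. Hence $\cQ(1)\le C\eta n$.

Given the root labels, $D_ia$ and $D_jb$ are independent with means $Z_ix_i$ and $Z_jx_j$. Differentiating the inverse therefore gives
\[
\cQ'(1)=-2\sum_ep_e\,\E\,a^\top\Gamma_eb=-\sum_{i,j}p_{ij}\tr(Z_iT_{ij}Z_jT_{ji})\le-c_0n ,
\]
by Lemma~\ref{weights}(iii). Also $|\cQ''|\le Cn$ on the allowed range of $\tau$, with $C$ independent of $\eta$. Choose $\tau-1$ small and then $\eta$ small. This gives $\cQ(\tau)\le-2c_1n$.

Let $v_i$ be $\phi_i^\ell$ computed on $B_\ell(i)$ if that ball is a tree, and zero otherwise. The bound on $|v_i|$ is clear. By Lemma~\ref{local} and the $L^2$ convergence,
\[
\E\,v^\top Hv\le\cQ(\tau)+C\beta^{-\ell/2}n+o(n),
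\]
so a large $\ell$ gives the second claim. The third follows from Lemma~\ref{local}, since independent trees give independent values of mean zero.
\end{proof}

\subsection{The uninformative solution}

\begin{lemma}\label{base}
Let $\delta\in(0,1)$ and let $p_*$ be small enough in terms of $\delta$. There is $Y\in\X$, depending only on $G$, such that $\sum_ep_e\|Y_e\|^2=o(n)$ and
\[
\E\sum_{e\in G}\|Y_e-\Theta_e\|\le C\sqrt\delta\,n,\qquad\E\Bigl[\log\det Y+\sum_{e\in G}\varphi(\Theta_e)\Bigr]\ge-C\sqrt\delta\,n .
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be the sum of $\|\Theta_{i_0i_1}\cdots\Theta_{i_{t-1}i_t}\|^2$ over all self-avoiding paths in $G$ that start at $i_0=i$. The empty path contributes $\nu$. By Lemma~\ref{weights}(ii),
\begin{equation}\label{chi}
\E\sum_i\chi_i\le\sum_{t\ge0}\tau^{2t}\ip I{\N^tI}\le\frac{\nu n}{1-\tau^2/\beta}.
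\end{equation}
Delete all edges at nodes of degree above a large constant $\Delta$. For $s\in[0,1]$, let $H_s$ be the Bethe Hessian of the remaining graph $G_\Delta$ with weights $s\Theta$. Its norm is at most $C\Delta$. Put
\[
Y^s=g(H_s),\qquad g(t)=\frac1{\max(t,0)+\delta}.
\]

\emph{Entries.} On $[-C\Delta,C\Delta]$, approximate $g(t)$ and $t_-=\max(-t,0)$ within $\delta^2$ by polynomials of degree $L$. Up to an error $C\delta^2$, the blocks of $g(H_s)$ and $(H_s)_-$ in row $i$ are then those obtained from the Bethe Hessian $H'$ of the ball of radius $L+1$ around $i$ in $G_\Delta$. Suppose that this ball is a tree. Then $H'\succ0$, and $O=H'^{-1}-g(H')$ satisfies
\[
0\preceq O\preceq H'^{-1},\qquad O\preceq\delta H'^{-2}.
\]
So $O_{jj}\preceq I$ and $\|O_{ii}\|_\op\le\delta\chi_i$, whence $\|O_{ij}\|_\op\le\sqrt{\delta\chi_i}$ for every $j$.

Call $i$ good if $B_{L+1}(i)$ is a tree and $i$ and its neighbors have degree at most $\Delta$. For good $i$, the block $Y^s_{ii}-I$ and the blocks $Y^s_{ij}-s\Theta_{ij}$ with $ij\in G$ have norm at most $C\sqrt{\delta\chi_i}$. For other $i$ they have norm at most $C/\delta$. Taking $\Delta$ large and then $p_*$ small makes $\E\sum_{i\text{ not good}}(1+\deg i)\le\delta^2n$. By \eqref{chi} and Cauchy--Schwarz,
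\begin{equation}\label{entries}
\E\Bigl[\sum_i(1+\deg i)\|Y^s_{ii}-I\|+\sum_{e\in G}\|Y^s_e-s\Theta_e\|\Bigr]\le C\sqrt\delta\,n .
\end{equation}
Since $(H')_-=0$ on trees, we also have $\E\tr(H_1)_-\le C\delta^2n$ for small $p_*$.

\emph{Determinant.} Let $\Psi'=g$ and $\Psi(0)=\log\delta$. Then $\log g(t)=-\Psi(t)-t_-/\delta$ and $\tr\Psi(H_0)=\nu n\log(1+\delta)$. Write $Y^s[e]$ for the principal $2\nu\times2\nu$ submatrix at the endpoints of $e$. We have
\[
\frac{d}{ds}\tr\Psi(H_s)=\sum_{e\in G_\Delta}\tr\Bigl(Y^s[e]\,\frac d{ds}\Sigma(s\Theta_e)^{-1}\Bigr).
\]
By \eqref{entries}, replacing $Y^s[e]$ with $\Sigma(s\Theta_e)$ costs at most $C\sqrt\delta\,n$ in expectation. The summand then becomes $\frac d{ds}\varphi(s\Theta_e)$. Integrating over $s$ and using $\varphi\ge0$ gives
\[
\E\log\det Y^1\ge-\E\sum_{e\in G}\varphi(\Theta_e)-C\sqrt\delta\,n .
\]

\emph{Normalization.} Put $Y_{ij}=(Y^1_{ii})^{-1/2}Y^1_{ij}(Y^1_{jj})^{-1/2}$. This lowers the log-determinant by at most $\sum_i\tr(Y^1_{ii}-I)$. The map $Y^1[e]\mapsto Y_e$ is bounded, and it is Lipschitz near $\Sigma(\Theta_e)$. So $\|Y_e-\Theta_e\|\le C\|Y^1[e]-\Sigma(\Theta_e)\|$, and \eqref{entries} gives both displayed claims. Finally $\|Y\|_\op\le C\Delta/\delta$, so $\sum_ep_e\|Y_e\|^2\le p_*\nu n(C\Delta/\delta)^2=o(n)$.
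\end{proof}

\begin{lemma}\label{lower}
There is $c_2>0$ such that, for small $p_*$, $\max\F_G\ge c_2n$ with probability at least $1-C/n$.
\end{lemma}

\begin{proof}
For $m\in(0,1)$ let $\Lambda$ be block diagonal with blocks $\Lambda_i=(I+mv_iv_i^\top)^{-1/2}$, and put
\[
X=\Lambda(Y+mvv^\top)\Lambda\in\X .
\]
Then $\log\det X\ge\log\det Y-m\sum_i|v_i|^2$. In \eqref{program}, replace $Y_e$ by $\Theta_e$ in the sum over edges and by $0$ in the sum over all pairs. Since $\|\Lambda_i\|_\op\le1$ and $\sqrt m\,|\Lambda_iv_i|\le1$, Lemma~\ref{base} bounds the expected cost by $C\sqrt\delta\,n+o(n)$.

By \eqref{inverse}, the term of an edge $e=ij$ becomes
\[
u_e\bigl(\Lambda_i(\Theta_e+mv_iv_j^\top)\Lambda_j\bigr)=\varphi(\Theta_e)-m\binom{v_i}{v_j}^{\!\top}\bigl(\Sigma(\Theta_e)^{-1}-I\bigr)\binom{v_i}{v_j}+O\bigl(m^2(|v_i|^4+|v_j|^4)\bigr).
\]
This is Taylor's theorem when $m(|v_i|^2+|v_j|^2)\le1$. Otherwise it holds because the left side is bounded. In the same way, the penalty of a pair becomes $2mp_e\,v_i^\top\Theta_ev_j$ plus $p_e$ times a remainder of the same form. Lemmas~\ref{local}, \ref{unstable} and~\ref{base} now give
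\[
\E\,\F_G(X)\ge-m\,\E\,v^\top Hv-Cm^2n-C\sqrt\delta\,n-o(n)\ge\bigl(c_1m-Cm^2-C\sqrt\delta-o(1)\bigr)n .
\]
Choose $m$, then $\delta$, then $p_*$ small, to get $\E\max\F_G\ge2c_2n$.

Changing one edge changes $\F_G$ by at most $C$, uniformly on $\X$. Generate $G$ from the labels and one independent uniform variable per pair. Resampling a label changes a number of edges with bounded second moment. Resampling the variable of $e$ changes that edge with probability at most $2p_e$. The Efron--Stein inequality gives $\operatorname{Var}(\max\F_G)\le Cn$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $X$ be the point found by the algorithm. We have $|\F_{G'}-\F_G|\le C|G'\triangle G|$. So if the permitted fraction of edge changes is small, Lemma~\ref{lower} gives $\F_G(X)\ge c_2n/2$ with probability at least $1-C/n$.

\emph{Part (a).} Put $y_e=\ip{\Theta_e}{X_e}$, so that $|y_e|\le\nu$. Inequality \eqref{upper} with $B_0=0$ and $\gamma=c_2/4$ gives $\sum_e(P_e-p_e)y_e\ge c_2n/8$. For $\hat P_e=p_e(1+\alpha y_e)$,
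\[
\Err(\hat P)\le\Err(p)-\alpha c_2/4+\alpha^2\nu^2d ,
\]
and a small constant $\alpha$ proves (a).

\emph{Part (b).} We choose $B_0$ to absorb all modes of $\M$ below $\rho$. Define a linear map $\cS$ from vectors to arrays by $(\cS\xi)_i=D_i\xi_ix_i^\top$. Then
\[
(\cS^*U)_i=D_iU_ix_i,\qquad B=\tau\,\cS^*\M\cS .
\]
Let $\Pi$ project onto the eigenvectors of $\M$ with eigenvalues above $\rho$. Fix a small $\gamma>0$. By the Weierstrass theorem there is a polynomial $\pi$ with $\pi(0)=0$, with $\pi^2\le\rho$ on $[-d,d]$, and with $\pi(t)^2\ge t-\gamma$ on $[-d,\rho]$. Put $\cL=\pi(\M)^2$. Using \eqref{hs} for the last claim,
\begin{equation}\label{L}
0\preceq\cL\preceq\rho I,\qquad\M-\cL\preceq\gamma I+d\,\Pi,\qquad\tr\cL=o(n).
\end{equation}
Set $\sigma=\tau\rho/\beta\le1-c$, and define
\[
B_1=\tau\,\cS^*\cL\cS\succeq0,\qquad B_0=2B_1-B_1^2/\sigma\preceq\sigma I .
\]
Every point of $\X$ has trace $\nu n$, so
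\begin{equation}\label{V0}
V_0\le-\log\det(I-B_0)\le\frac{2\tr B_1}{1-\sigma}=o(n).
\end{equation}

We have $B-B_0=(B-B_1)+(B_1^2/\sigma-B_1)$. To bound the second term, take any vector $\xi$ and put $U=\cL\cS\xi$. Then $|B_1\xi|^2\le(\tau^2/\beta)\sum_i|U_ix_i|^2$. Also $\xi^\top B_1\xi\ge(\tau/\rho)\|U\|^2$, because $\cL^2\preceq\rho\cL$. Hence
\begin{equation}\label{fluct}
\xi^\top(B_1^2/\sigma-B_1)\xi\le\frac\tau\rho\,\Omega(\cS\xi,\cS\xi),
\end{equation}
where
\[
\Omega(\Xi,\Xi')=\sum_i\ip{(\cL\Xi)_i}{(\cL\Xi')_i(x_ix_i^\top-I)}.
\]

We claim that, with probability $1-e^{-cn}$, $|\Omega(\Xi,\Xi')|\le\gamma n$ for all arrays $\Xi,\Xi'$ with entries $\pm1$. The entries of $\cL\Xi$ are bounded, since $\cL$ is a fixed polynomial in $\M$. For fixed arrays, $\Omega$ is thus a sum of $n$ independent bounded variables of mean zero. By Hoeffding's inequality it exceeds $\gamma n/2$ in absolute value with probability at most $2e^{-c'n}$. For any fixed $\gamma'>0$, \eqref{L} shows that $\cL$ has $o(n)$ eigenvalues above $\gamma'$. So the set of all $\cL\Xi$ has a $C\gamma'\sqrt n$-net consisting of $e^{o(n)}$ of its own points. Passing to the net changes $\Omega$ by at most $C\gamma'n$. A small $\gamma'$ and a union bound prove the claim.

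Now let $\xi$ be a centered Gaussian vector with covariance $X$. The entries of $\cS\xi$ have variance at most $1/q_0$. By the claim and Grothendieck's inequality, $\E_\xi\,\Omega(\cS\xi,\cS\xi)\le C\gamma n$. Combining this with \eqref{upper}, \eqref{L}, \eqref{V0} and \eqref{fluct},
\[
c_2n/2\le\F_G(X)\le C\gamma n+o(n)+\tau d\;\E_\xi\|\Pi\cS\xi\|^2 ,
\]
with $C$ independent of $\gamma$. For small $\gamma$ and then small $p_*$, we obtain $\E_\xi\|\Pi\cS\xi\|^2\ge cn$.

The algorithm samples $\xi$, draws $U$ uniformly from an orthonormal basis of the range of $\Pi$, and returns $f_i=U_i^\top D_i\xi_i$. Then $\E|f|^2\le\|U\|^2=1$ and $\ip fx=\ip U{\cS\xi}$. Therefore $\E\ip fx^2\ge cn/N(\rho)$.

\emph{Part (c).} For some basis element $U$, the Gaussian variable $\ip fx$ has variance at least $cn/N_0$. Given this $U$, it exceeds half its standard deviation with probability at least $0.3$, while $|f|>4$ has probability at most $1/16$. Rescale $f$ so that $|f|^2=n$. With probability at least $1/(5N_0)$ we then have $\ip fx\ge\alpha n$, where $\alpha=\sqrt{c/N_0}/8$.

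For uniform priors $|x_i|=\sqrt\nu$. Set to zero every $f_i$ longer than $t=2\sqrt\nu/\alpha$, which changes $\ip fx$ by at most $\alpha n/2$. Give node $i$ the label $a$ with probability
\[
\frac1K\Bigl(1+\frac{f_i^\top s_i(a)}{t\sqrt\nu}\Bigr).
\]
On the event above, the expected fraction of correct labels is at least $(1+\alpha^2/(4\nu))/K$. The overlap is nonnegative otherwise, so (c) follows. \qed

\subsection{Comparison with the original threshold}

Suppose that the priors are uniform and $T_{ij}=\lambda_{ij}I$, as is always the case for two communities. Then $\M$ acts as the matrix $(p_{ij}\lambda_{ij}^2)$, which is the node-level form of Li's matrix. In general, the matrices $T_{ij}$ may carry information in different directions, and the full operator is needed.

In Li's example there are $R$ equal categories. The rescaled edge probability is $a$ within a community and a category, $b$ within a community across categories, and $c$ across communities. For bounded $a,b,c$, the row sums of $(p_{ij}\lambda_{ij}^2)$ are, up to $O(1/n)$,
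\[
\frac1{KR}\left(\frac{(a-c)^2}{a+(K-1)c}+(R-1)\frac{(b-c)^2}{b+(K-1)c}\right).
\]
Taking $Z_i=I$ shows that the KS condition holds when this quantity exceeds one by a fixed margin, as Li predicted. Whenever $p_*=O(1/n)$, inequality \eqref{hs} bounds $N(1)$, so Theorem~\ref{main}(c) applies whatever the number of categories.

For an example of unbounded rank, let the attributes determine an arbitrary $\omega$-regular graph of pairs that can meet. On these pairs put
\[
P_{ij}(a,b)=\frac d\omega\bigl(1-\lambda+K\lambda\mathbf 1\{a=b\}\bigr),
\]
and suppose that $d\lambda^2>1$. Part (a) applies as soon as $\omega$ exceeds a constant independent of $n$, for example on geometric graphs in any dimension. If the second eigenvalue of the regular graph is at most $(1-\gamma)\omega$, take $\rho=\max(1,(1-\gamma)d\lambda^2)$. Then $\cE(\rho)\ge\nu(d\lambda^2-\rho)$ and $N(\rho)=\nu^2$. So positive expected overlap is achievable above the ordinary KS threshold on every expander whose degree is large enough in terms of $K,d,\lambda$ and $\gamma$.

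\section{Conclusion}

We have shown that the KS threshold is reached in polynomial time for any attribute structure with known parameters, a bounded number of communities with priors bounded below, bounded and balanced degrees, and small edge probabilities. Above the threshold the edges can be predicted better than from the attributes, and a labelling of the whole network can be found when the number of unstable modes is bounded. For two equally likely communities and vanishing edge probabilities, no method does either below the threshold.

We have analyzed a convex program and not the iterations of belief propagation, and we have not tried to optimize the accuracy. It remains open to reach the Bayes-optimal accuracy in this generality, and to say when the threshold can be reached with parameters that must be learned from the graph.

\end{document}
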